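# Theoretical Analysis of How Many Epochs Learning Rate Warmup Takes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Ge, Pan, An and Zhang explain learning rate warmup through $(\rho,K_0,K_\rho)$-smoothness, which lets curvature grow as the $\rho$-th power of the loss gap. We ask whether the warmup phase should be counted in steps or in epochs. For $N$ convex sample losses of this type with a common minimizer, the answer changes at $\rho=1$. The number of sample gradients needed to finish warmup stays bounded as $N$ grows if and only if $\rho\le1$. In that range we determine the optimal warmup length of SGD up to constants, and that of arbitrary first-order methods up to logarithms. For $\rho>1$ and normalized initial distance $R$, the optimal length is $\Theta(R^2)$ epochs when the data order is drawn in advance. On large datasets, selecting samples by their losses reduces it to $\Theta(R^{2/3})$ epochs. This last rate is attained by a working-set method, without momentum and without logarithmic factors.

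## 1 Introduction

A model is fitted to $N$ samples by solving

$$\min_{w\in\mathbb R^d} f(w)=\frac1N\sum_{i=1}^N f_i(w),$$

usually with a learning rate that starts small and is then raised. Liu et al. (2025) account for this warmup by the condition

$$\|\nabla^2 f(w)\|\le K_0+K_\rho\,(f(w)-f^\star)^\rho .$$

Their learning rate rises as the loss falls, and it levels off once the gap is of order $(K_0/K_\rho)^{1/\rho}$. In this theory, warmup is the time spent reaching that loss level.

Training recipes disagree about the unit of this time. Transformer recipes usually prescribe a number of steps. Goyal et al. (2017), like the ResNet experiment of Liu et al., prescribe a number of epochs. The two conventions diverge as the dataset grows. The stochastic theorems of Liu et al. do not decide between them, because the data enter only through noise constants. We therefore impose their condition on each sample and ask: *how does the length of warmup depend on $N$, and how much can a better optimizer shorten it?*

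Let $R$ be the initial distance to a solution, normalized as in Section 3. Call a method *oblivious* if its sequence of sample indices is drawn in advance. This covers SGD, momentum and Adam with independent sampling or reshuffling, under any schedule and any clipping rule. Table 1 gives the answer.

| Methods | $0<\rho<1$ | $\rho=1$ | $\rho>1$ |
|---|---|---|---|
| SGD with loss-based warmup | $\Theta(R^2N^{\rho-1})$ | $\Theta(R^2/\log N)$ | $\Omega(R^2N^{(\rho-1)/2})$ |
| Oblivious methods | $\tilde\Theta\big((R^2N^{\rho-1})^{1/2}\big)$ | $\tilde\Theta(R)$ | $\Theta(R^2)$ |
| All methods | $\tilde\Theta\big((R^2N^{\rho-1})^{\frac1{2+\rho}}+\frac R{\sqrt N}\big)$ | $\tilde\Theta\big(R^{2/3}+\frac R{\sqrt N}\big)$ | $\Theta(R^{2/3})$ if $N\ge CR^7$ |

*Table 1: Optimal number of epochs to finish warmup. The three columns assume that $R$ exceeds a large constant times $N^{(1-\rho)/2}$, $\log N$ and $1$, respectively. Constants depend only on $\rho$. Tildes hide logarithms of $N$, $R$ and a bound on the initial loss.*

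The paper makes three contributions.

1. For $\rho\le1$ we find the optimal warmup of mini-batch SGD at every batch size. Below a critical batch size, the learning rate is proportional to the batch size and the number of epochs does not depend on it. For $\rho>1$ the number of epochs must grow with $N$.

2. We prove lower bounds for randomized first-order methods, together with the matching algorithms in the last two rows of Table 1. The cost of warmup can be bounded independently of $N$ exactly when $\rho\le1$.

3. We show that training on a working set of hard samples, and enlarging it after each full pass, is already an accelerated method. It needs $O(R^{2/3})$ passes, where the usual argument for such methods gives $O(R^2)$.

## 2 Related Work

**Learning rate warmup.** Loss-dependent smoothness with $\rho=1$ was also studied by Vaswani and Babanezhad (2025) and by Alimisis et al. (2025). Theorem 4.4 of Alimisis et al. is the closest earlier result. It assumes this smoothness for each sample, together with interpolation, and in our notation it gives $O(R^2)$ epochs for SGD. Topollai and Choromanska (2026) study warmup duration as a function of the training horizon. We know of no earlier lower bound on warmup in terms of dataset size.

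**Acceleration under generalized smoothness.** For $\rho=1$, Lobanov (2026) obtains $\tilde O(R)$ full gradients and shows that this is nearly optimal among full-gradient linear-span methods. Access to individual samples lowers this to $\tilde O(R^{2/3}+R/\sqrt N)$ epochs (Theorem 3). Rudomanov et al. (2026) give nearly matching bounds for sums of $(L_0,L_1)$-smooth functions. That class is strictly contained in the case $\rho=1$.

**Finite sums and maximal losses.** The term $R/\sqrt N$ is the classical cost of smooth finite sums (Woodworth and Srebro, 2016). The exponent $2/3$ is known from ball-oracle acceleration (Carmon et al., 2020) and from minimizing a maximum of Lipschitz losses (Carmon et al., 2021; Asi et al., 2021). Our lower bound for unrestricted methods uses the idea of Carmon et al. (2021) of hiding the links of a chain among the samples.

Theorem 3 combines several known tools: accelerated proximal points (Güler, 1992; Lin et al., 2015), importance sampling inside a ball (Carmon et al., 2021), and fixed parameters with amortized inner work (Kovalev and Gasnikov, 2022). For $p=2/(1-\rho)$, its exponent is the one given by $p$-th power proximal acceleration, as used for $\ell_p$ regression by Jambulapati et al. (2022).

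**Working sets.** Constraint generation is classical (Tsochantaridis et al., 2005), and so is sampling to keep the number of violated constraints small (Clarkson, 1995). To our knowledge, the accelerated bound on the number of rounds in Theorem 4 is new.

## 3 Warmup under Per-Sample Generalized Smoothness

### 3.1 The Setting

**Assumption 1.** Each $f_i:\mathbb R^d\to[0,\infty)$ is convex and twice continuously differentiable, with $\|\nabla^2f_i\|\le K_0+K_\rho f_i^\rho$. Here $\rho,K_0,K_\rho>0$.

**Assumption 2.** Some $w^\star$ with $\|w_0-w^\star\|\le D$ satisfies $f_i(w^\star)=0$ for every $i$.

**Example 1.** Consider a consistent linear model with residuals $t_i=\langle a_i,w\rangle-y_i$. The loss $|t_i|^p$ with $p>2$ has $\rho=1-2/p$. The loss $\cosh t_i-1$ has $\rho=1$. The loss $e^{t_i^2}-1$ satisfies Assumption 1 for every $\rho>1$, but not for $\rho=1$.

We say that warmup is *finished* at $w$ if $f(w)\le\Delta_\flat:=(K_0/K_\rho)^{1/\rho}$. At this level the schedule in Theorem 1 of Liu et al. is within a factor $3^\rho$ of its plateau.

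We measure losses in units of $\Delta_\flat$ and distances in units of $\sqrt{\Delta_\flat/K_0}$, and move $w_0$ to the origin. The assumptions become

$$\|\nabla^2f_i\|\le\ell(f_i),\qquad \ell(s):=1+s^\rho,\qquad \|w^\star\|\le R:=D\sqrt{K_0/\Delta_\flat},$$

and the goal becomes $f(w)\le1$. For $\rho=1$ we have $R^2=K_1D^2$. Throughout, $N\ge2$ and $R\ge1$. Constants such as $C$ depend only on $\rho$.

A *query* $(i,w)$ returns $f_i(w)$ and $\nabla f_i(w)$, and an *epoch* is $N$ queries. A method knows $N,R,\rho$ and may be randomized. It finishes warmup if, on every instance in every dimension, its output has $f\le1$ with probability at least $1/2$. As is customary for randomized lower bounds, queries and output must lie in a ball whose radius is arbitrary but independent of $d$.

### 3.2 Properties of the Sample Losses

Define

$$\psi(s)=\int_0^s\frac{du}{\sqrt{2u\,\ell(u)}},\qquad \Lambda(s)=\frac{\sqrt{2s\,\ell(s)}}{\psi(s)},\qquad \Lambda(0)=1.$$

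Then $\psi(s)\le\sqrt{2s}$ and $\psi(1)\ge1$. For $s\ge2$,

$$\big(\psi(s),\Lambda(s)\big)\asymp\begin{cases}(s^{(1-\rho)/2},\ s^\rho),&\rho<1,\\ (\log s,\ s/\log s),&\rho=1,\\ (1,\ s^{(1+\rho)/2}),&\rho>1.\end{cases}\tag{1}$$

**Lemma 1.** Let $F\ge0$ be convex and $C^2$, with $\|\nabla^2F\|\le\ell(F)$ and $F(w^\star)=0$.

(i) We have $\|\nabla F\|^2\le2F\,\ell(F)$, and $\psi\circ F$ is $1$-Lipschitz.

(ii) If $F(x)<F(z)$ and $a=\nabla F(z)/\|\nabla F(z)\|$, then $\langle a,z-x\rangle\ge\psi(F(z))-\psi(F(x))$.

(iii) For all $z$, $\|\nabla F(z)\|^2\le\Lambda(F(z))\,\langle\nabla F(z),z-w^\star\rangle$.

Part (i) sharpens the gradient bound of Liu et al., and part (ii) is the standard geometry of normalized gradient steps (see Grimmer, 2019). The lemma applies to each $f_i$. When $\rho\le1$, it also applies to $f$, by Jensen's inequality.

By (i), a sample needs distance at least $\psi(N)$ to rise from zero loss to loss $N$, which is enough by itself to keep the average at $1$. This distance tends to infinity with $N$ exactly when $\rho\le1$. That is the source of the threshold in Table 1.

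## 4 Theory of SGD

Write $\Delta_t=f(w_t)$ and consider

$$w_{t+1}=w_t-\frac{\eta_t}{b}\sum_{i\in B_t}\nabla f_i(w_t),\qquad \eta_t=g(\Delta_t).$$

The batches $B_t$ are independent uniform subsets of size $b$, and $g\ge0$ is non-increasing. This is the form of warmup analyzed by Liu et al. As in their analysis, $\Delta_t$ is available at no cost in this section.

### 4.1 Upper Bound

**Theorem 1.** Suppose Assumptions 1 and 2 hold with $\rho\le1$, and let

$$\eta_t=\big(\Lambda(\Delta_t)+\Lambda(N\Delta_t)/b\big)^{-1}.$$

Then the expected number of steps until $\Delta_t\le1$ is at most $R^2\big(\Lambda(1)+\Lambda(N)/b\big)$.

### 4.2 Lower Bound of SGD

**Theorem 2.** Let $\rho>0$ and $R\ge12\psi(N)$. For every $b$ and every non-increasing $g$, there is a one-dimensional instance with $f(w_0)\le4$ on which every run of SGD needs

$$\Omega\big(R^2(1+\Lambda(N)/b)\big)$$

steps to reach $\Delta_t\le1$.

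With (1), these theorems give the first row of Table 1. For $\rho\le1$ the critical batch size is $\Lambda(N)$. Below it, the best learning rate near the end of warmup is of order $b/\Lambda(N)$, and warmup takes $\Theta(R^2\Lambda(N)/N)$ epochs whatever $b$ is. This agrees with the recipe of Goyal et al. (2017), which scales the learning rate linearly and fixes the number of warmup epochs. That number is nearly independent of the dataset size only when $\rho=1$.

## 5 Theory of General First-Order Methods

From now on every evaluation of a sample is charged.

### 5.1 Upper Bounds for $\rho\le1$

**Theorem 3.** Suppose Assumptions 1 and 2 hold with $\rho\le1$, and a bound $\bar\Delta\ge\max\{1,f(0)\}$ is known. Then warmup can be finished

(a) by an oblivious method in $\tilde O\big(1+(R^2N^{\rho-1})^{1/2}\big)$ epochs;

(b) by a method that samples according to the losses in $\tilde O\big(1+(R^2N^{\rho-1})^{1/(2+\rho)}+R/\sqrt N\big)$ epochs.

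The hidden factor is $O(\log(4\bar\Delta)\log(NR\log(4\bar\Delta)))$.

For $\rho<1$, Lemma 1(i) supplies a bound $\bar\Delta=O(R^{2/(1-\rho)})$. At $\rho=0$, which is ordinary smoothness, the two rates coincide. The advantage of selecting samples therefore comes from the dependence of curvature on the loss.

### 5.2 Upper Bounds for $\rho\ge1$

The perceptron argument (Novikoff, 1962) gives a first bound.

**Proposition 1.** Under Assumptions 1 and 2, for every $\rho$, an oblivious method finishes warmup in at most $R^2+1$ epochs.

To do better we keep a set $W$ of hard samples. Let $h_i=\psi\circ f_i$, and set

$$H=N^{1/4},\qquad \Gamma=\frac{\psi(H)}3,\qquad T=\lceil3(R/\Gamma)^{2/3}\rceil+1,\qquad \tau=\frac{\psi(1/2)}{3T},$$

$$n=\lceil R^2/\tau^2\rceil+T,\qquad m=\lceil\sqrt N\ln(4n)\rceil .$$

**Working-set method.** Start with $W=\emptyset$ and $\mathcal P=\mathbb R^d$. Let $z$ always denote the point of least norm in the polyhedron $\mathcal P$. Round $k=1,\dots,T$ has two steps.

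1. Give sample $i$ the threshold $k\tau+\Gamma$ if $i\in W$, and $k\tau$ otherwise. Query at $z$ all of $W$ and $m$ independent uniform samples. If some queried $i$ has $h_i(z)$ above its threshold, put $a=\nabla f_i(z)/\|\nabla f_i(z)\|$, intersect $\mathcal P$ with the *cut* $\{x:\langle a,z-x\rangle\ge\tau\}$, and repeat this step.

2. Set $y_k=z$ and query all samples there. Add to $W$ every $i\notin W$ with $h_i(y_k)>k\tau$. If $\max_if_i(y_k)\le H$, return $y_k$.

**Theorem 4.** Under Assumptions 1 and 2, the working-set method always returns within $T$ rounds. If $\rho\ge1$ and $N\ge CR^7$, it finishes warmup in

$$O\big(1+(R/\psi(N))^{2/3}\big)$$

epochs, regardless of the initial loss.

The acceleration comes from the gap $\Gamma$ between the two thresholds. A sample that enters $W$ late had a small loss at all earlier passes, so its subsequent cuts hold at those points with slack $\Gamma$. This forces the Lagrange multipliers of earlier cuts to be large. A potential built from the multipliers then grows as $\Gamma^2T^3$, while the existence of $w^\star$ bounds it by $R^2$.

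The bound on the number of rounds uses only Lemma 1(ii) and the facts that $h_i$ is $1$-Lipschitz and vanishes at $w^\star$. It therefore also applies to minimizing the maximum of $N$ convex $1$-Lipschitz losses with known optimal value and a minimizer in the unit ball. Let $h_i$ be the positive part of the excess loss, and take $\Gamma=T\tau=\epsilon/3$. For $N\ge C\epsilon^{-7}$ the method uses $O(N\epsilon^{-2/3})$ queries. This is the order of the lower bound of Carmon et al. (2021), without the logarithms in their upper bound.

### 5.3 Lower Bounds

**Theorem 5.** Let $T\ge1$ be an integer. A method with at most $NT/16$ queries cannot finish warmup in any of the following cases:

(a) $12\,T^{3/2}\psi(N/T)\le R$;

(b) the method is oblivious and $12\,T\psi(N)\le R$;

(c) the method is oblivious, $\rho>1$, and $60\,\psi(\infty)\sqrt T\le R$.

For $\rho\le1$ the hard instances satisfy $f(0)\le R^2$.

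In (a), the bound $\psi(s)\le\sqrt{2s}$ allows $T\asymp R/\sqrt N$. For $\rho<1$, the bound $\psi(s)\le\frac{\sqrt2}{1-\rho}s^{(1-\rho)/2}$ allows $T\asymp(R^2N^{\rho-1})^{1/(2+\rho)}$. For $\rho\ge1$, monotonicity of $\psi$ allows $T\asymp(R/\psi(N))^{2/3}$. Together with (b) and (c), this completes Table 1.

For $\rho=1$ and $N\ge CR^7$, Theorems 4 and 5 also identify the logarithm: the optimum is $\Theta((R/\log N)^{2/3})$ epochs whenever $R\ge C\log N$. For $\rho>1$, part (c) shows that momentum, adaptive step sizes and clipping cannot improve on Proposition 1 while the data order is drawn in advance. Selecting the samples reduces the number of epochs to its cube root.

We can now answer the opening question.

**Corollary 1.** Let $Q(N,R)$ be the least number of queries that finishes warmup, and let $R\ge C$. Then

$$\sup_NQ(N,R)=\begin{cases}\Theta(R^{2/(1-\rho)}),&\rho<1,\\ e^{\Theta(R)},&\rho=1,\\ \infty,&\rho>1.\end{cases}$$

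## 6 Conclusion

Under per-sample $(\rho,K_0,K_\rho)$-smoothness, the exponent $\rho$ decides the unit of warmup. A polynomial number of steps serves every dataset when $\rho<1$. An exponential number is needed when $\rho=1$, and no number suffices when $\rho>1$. In the last case a large dataset costs $\Theta(R^2)$ epochs with a data order drawn in advance, and $\Theta(R^{2/3})$ epochs with sample selection.

Two gaps remain for $\rho>1$. We prove only a lower bound for SGD, and the last entry of Table 1 is matched only when $N\ge CR^7$. Our upper bounds also rely on convexity, interpolation and known parameters. They count queries and leave out arithmetic, such as the projections in the working-set method.

## A Proofs for Section 3

**Proof of Lemma 1.** (i) Let $G=\|\nabla F(z)\|>0$, $L=\ell(F(z))$ and $q(t)=F(z-t\nabla F(z)/G)$. Until $q'$ first vanishes, $q\le q(0)$, so $q''\le L$ and $q'(t)\le-G+Lt$. Thus $q'$ does not vanish before $t=G/L$, and

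$$0\le q(G/L)\le F(z)-G^2/(2L).$$

This is the gradient bound. It follows that the continuous function $\psi\circ F$ has gradient norm at most $1$ wherever it is positive, so it is $1$-Lipschitz.

(ii) Put $t=\psi(F(z))-\psi(F(x))$. By (i), $F(x+ta)\le F(z)$. Convexity gives $\langle a,x+ta-z\rangle\le0$.

(iii) The claim is trivial if $F(z)=0$. Otherwise (ii) with $x=w^\star$ gives $\langle\nabla F(z),z-w^\star\rangle\ge\psi(F(z))\|\nabla F(z)\|$. Combine this with the gradient bound in (i). ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 1

The ratio $\psi(s)/\sqrt s=\int_0^1(2v\,\ell(sv))^{-1/2}dv$ is non-increasing, so $\Lambda$ is non-decreasing. Since $\rho\le1$, the ratio $\Lambda(s)/s=\sqrt{2\ell(s)/s}\,/\psi(s)$ is non-increasing.

Let $\hat g_t$ be the mini-batch gradient. Using $f_i(w_t)\le N\Delta_t$ and Lemma 1(iii),

$$\mathbb E_t\|\hat g_t\|^2\le\|\nabla f(w_t)\|^2+\frac1{bN}\sum_i\|\nabla f_i(w_t)\|^2\le\eta_t^{-1}\langle\nabla f(w_t),w_t-w^\star\rangle .$$

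By convexity, therefore,

$$\mathbb E_t\|w_{t+1}-w^\star\|^2\le\|w_t-w^\star\|^2-\eta_t\Delta_t.$$

While $\Delta_t>1$, monotonicity of $\Lambda(s)/s$ gives $\eta_t\Delta_t\ge(\Lambda(1)+\Lambda(N)/b)^{-1}$. Sum up to the minimum of the hitting time and a fixed horizon, take expectations, and let the horizon grow. ∎

### B.2 Building Blocks for the Lower Bounds

**A steep profile.** For $H>0$, define $\phi_H$ as follows. It vanishes on $(-\infty,0]$. It then follows the strictly increasing solution of $\phi'=\frac12(\int_0^\phi\ell)^{1/2}$ until the point $t_H$ where it equals $H$. Afterwards it is affine, with slope

$$G_H=\tfrac12\Big(\int_0^H\ell\Big)^{1/2}.$$

This function is convex and $G_H$-Lipschitz, with Lipschitz derivative. Differentiating the equation, and using $\int_0^s\ell\ge\frac s2\ell(\frac s2)$ to bound $t_H$, gives

$$\phi_H''\le\tfrac18\ell(\min\{\phi_H,H\})\ \text{ a.e.},\qquad t_H\le4\sqrt2\,\psi(H/2)<6\psi(H/2).\tag{2}$$

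**Smoothing.** Each hard function $F$ below is nonnegative, convex and Lipschitz, and has a Lipschitz gradient. It vanishes near a point within distance $R$ of the start, and it satisfies

$$\|\nabla^2F\|\le\tfrac12\ell(F)\quad\text{a.e.}\tag{3}$$

Convolve $F$ with a smooth, even probability density supported in a ball of small radius $\varepsilon$. The result $F^\varepsilon$ is smooth and convex, and it keeps the zero. Jensen's inequality gives $F^\varepsilon\ge F$. Hence, for small $\varepsilon$,

$$\|\nabla^2F^\varepsilon\|\le\tfrac12\ell\big(F^\varepsilon+\varepsilon\operatorname{Lip}F\big)\le\ell(F^\varepsilon).$$

So $F^\varepsilon$ satisfies Assumption 1. It equals $F$ at points around which $F$ is affine within radius $\varepsilon$. We apply this smoothing at the end of each construction.

### B.3 Proof of Theorem 2

We show that the schedule is either unstable or slow, following the pattern of Zhang et al. (2020). Let $\eta=g(2)$. Each instance is translated so that its starting point is the origin.

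*Large learning rates cycle.* Define $t_0$ by $\phi_N(t_0)=2N$. Convexity and (2) give $t_N<t_0\le2t_N<12\psi(N)\le R$. Suppose that $c:=\eta G_N/(2b)-t_0>0$. Take

$$f_1(x)=\phi_N(x-c)+\phi_N(-x-c),\qquad f_2=\dots=f_N=0,$$

and start at $c+t_0$, where $f=2$. A batch without sample $1$ does not move the iterate. A batch containing it moves the iterate by $\eta G_N/b=2(c+t_0)$, to its mirror image. The loss stays at $2$ forever, and the theorem holds.

We may thus assume $\eta\le2bt_0/G_N$. Since $G_N\ge\frac12\sqrt{N\ell(N)/(1+\rho)}$, this means $\eta=O(b/\Lambda(N))$. The same construction with $\phi_1$ in place of $\phi_N$, and with all samples equal, lets us also assume $\eta=O(1)$.

*Small learning rates are slow.* Choose $H$ with $G_H=8/R$. Since $R\ge12$, we have $H\le4G_H^2<2$, and so $t_H<6\psi(1)\le R/2$. Let all samples equal $\phi_H$, and start where the loss is $4$. This point is less than $t_H+4/G_H<R$.

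While the loss is at least $2$, the learning rate is at most $\eta$, so one step lowers the loss by at most $\eta G_H^2$. The number of steps is therefore at least

$$\frac2{\eta G_H^2}=\frac{R^2}{32\eta}=\Omega\big(R^2(1+\Lambda(N)/b)\big).\qquad∎$$

## C Proofs for Section 5

### C.1 Proof of Theorem 3

We use two published results.

* **Prox-SVRG** (Xiao and Zhang, 2014). Let each $f_i$ be convex and $L_i$-smooth on $\mathbb R^d$, and let $\omega$ be closed and $\lambda$-strongly convex. With sampling probabilities proportional to $L_i$, Prox-SVRG reduces the expected optimality gap of $f+\omega$ by a factor $\epsilon$ using $O((N+\bar L/\lambda)\log(1/\epsilon))$ queries, where $\bar L=\frac1N\sum_iL_i$. When started in the domain of $\omega$, it queries only there.
* **Convex extension** (Azagra and Mudarra, 2017). Suppose that $F(x')\ge F(x)+\langle\nabla F(x),x'-x\rangle+\frac1{2L}\|\nabla F(x')-\nabla F(x)\|^2$ for all $x,x'$ in a set. Then some convex $L$-smooth function on $\mathbb R^d$ has the same values and gradients on that set.

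Write $\mathbb B(z,r)$ for a closed ball. If a convex $F$ is $L$-smooth on $\mathbb B(z,3r)$, the last inequality holds on $\mathbb B(z,r)$. Indeed, its usual proof needs smoothness only between $x'$ and $x'-(\nabla F(x')-\nabla F(x))/L$, a point of $\mathbb B(z,3r)$. So smoothness on $\mathbb B(z,3r)$ suffices to run Prox-SVRG on $\mathbb B(z,r)$.

**Parameters.** For (a), take

$$T=2+(R^2N^{\rho-1})^{1/2},\qquad H=N,\qquad S=\max_if_i.$$

For (b), take

$$T=2+(R^2N^{\rho-1})^{1/(2+\rho)}+R/\sqrt N,\qquad H=\max\{1,N/T\},\qquad S=f.$$

Let $r=H^{(1-\rho)/2}/12$. In both cases

$$T^2N\ge R^2H^\rho,\qquad 144\,T^3r^2\ge R^2,\tag{4}$$

where the second inequality follows from the first and $TH\ge N$.

For $s\ge H$ we have $\ell(2s)\le3s^\rho$, so $\psi(2s)-\psi(s)\ge s^{(1-\rho)/2}/\sqrt{12}\ge3r$. By Lemma 1(i),

$$\|x'-x\|\le3r\quad\Longrightarrow\quad f_i(x')\le2f_i(x)+2H.\tag{5}$$

Let $\delta_k=\bar\Delta(1-1/T)^k$, and let $J$ be the first index with $\delta_J\le1/4$. Then $\delta_J>1/8$ and $J=O(T\log(4\bar\Delta))$. Set $\lambda_k=T^2\delta_k/R^2$ and $\xi=10^{-3}/(RTJ)$.

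**Outer loop.** Start from $x_0=v_0=p_0=0$. For $k=1,\dots,J$, let

$$y_k=\Big(1-\frac1T\Big)x_{k-1}+\frac{v_{k-1}}T,\qquad P_k=f+\frac{\lambda_k}2\|\cdot-y_k\|^2,\qquad p_k=\arg\min P_k.$$

The inner loop below finds $x_k$ with $\|x_k-p_k\|\le\xi$. We then set $v_k=v_{k-1}-T(y_k-x_k)$.

For the analysis, put

$$A_k=R^2/\delta_k,\qquad d_k=y_k-p_k,\qquad u_k=v_k-w^\star+(T-1)(x_k-p_k).$$

Optimality of $p_k$ gives $A_k\nabla f(p_k)=T^2d_k$. The point $\bar p=(1-\frac1T)p_{k-1}+\frac1Tw^\star$ satisfies $A_kf(\bar p)\le A_{k-1}f(p_{k-1})$ and $p_k-\bar p=u_{k-1}/T-d_k$. Substituting these into $f(p_k)\le f(\bar p)+\langle\nabla f(p_k),p_k-\bar p\rangle$ yields

$$2A_kf(p_k)+\|u_{k-1}-Td_k\|^2+T^2\|d_k\|^2\le2A_{k-1}f(p_{k-1})+\|u_{k-1}\|^2.\tag{6}$$

Also $\|u_k-(u_{k-1}-Td_k)\|\le3T\xi$. Hence

$$E_k:=\Big(2A_kf(p_k)+\|u_k\|^2+T^2\sum_{j\le k}\|d_j\|^2\Big)^{1/2}\le E_{k-1}+3T\xi.$$

Since $E_0\le\sqrt3R$, we get $E_k\le2R$ for all $k\le J$. Thus

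$$f(p_k)\le2\delta_k,\qquad \sum_{j\le k}\|d_j\|^2\le4R^2/T^2.\tag{7}$$

By (6), these bounds at index $k$ need only the accuracy of $x_1,\dots,x_{k-1}$. At the end, $f(p_J)\le1/2$. As $\psi(1)-\psi(1/2)\ge1/4\ge\xi$, Lemma 1(i) gives $f(x_J)\le1$.

**Inner loop.** Fix $k$ and write $p=p_k$ and $\hat\delta=\max\{1,\delta_k\}\le8\delta_k$. By (7), $S(p)\le2\hat\delta H$ in both cases. By (5), $S\le6\hat\delta H$ on $\mathbb B(p,r)$. Start at $z=y_k$, so that $\|z-p\|\le R$. Each iteration makes a full pass at $z$ and then follows one of two cases.

*Case 1: $S(z)>6\hat\delta H$.* Let $a$ be a normalized subgradient of $S$ at $z$, and move to $z-ra$. Since $S(p+ra)<S(z)$, we have $\langle a,z-p\rangle\ge r$. The move lowers $\|z-p\|^2$ by at least $r^2$.

*Case 2: $S(z)\le6\hat\delta H$.* By (5), $f_i$ is $L_i$-smooth on $\mathbb B(z,3r)$ with $L_i=\ell(2f_i(z)+2H)$. Consider the maximum of the $L_i$ in (a) and their mean in (b). By monotonicity and concavity of $\ell$, and then by (4), this quantity is at most

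$$\ell(14\hat\delta H)\le15\hat\delta H^\rho\le120N\lambda_k.$$

In (a), replace every $L_i$ by $120N\lambda_k$, which makes the sampling uniform.

Let $q$ minimize $P_k$ on $\mathbb B(z,r)$. By Lemma 1(i),

$$P_k(z)-P_k(q)\le r\|\nabla P_k(z)\|\le r(12\hat\delta H+2\lambda_kR)\le\lambda_k\operatorname{poly}(N,R).$$

Run Prox-SVRG on this ball for $O(N\log(NRTJ))$ queries. By strong convexity and Markov's inequality, its output $z^+$ satisfies $\|z^+-q\|\le\xi$, except with probability $1/(4(J+1152T))$.

If $\|z^+-z\|<r-\xi$, then $q$ is interior to the ball. So $q=p$, and we return $x_k=z^+$.

Otherwise $\|q-z\|\ge r-2\xi$, and we move to $z^+$. Either $q=p$, or $\nabla P_k(q)$ is a positive multiple of $z-q$. In both situations $\langle z-q,p-q\rangle\le0$. Using $r\ge1/12$,

$$\|z^+-p\|^2\le\|z-p\|^2-(r-2\xi)^2+2\xi R+\xi^2\le\|z-p\|^2-r^2/2.$$

**Total cost.** By (7) and (4), the number of inner iterations over all $k$ is at most

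$$J+\frac2{r^2}\sum_k\|d_k\|^2\le J+\frac{8R^2}{T^2r^2}\le J+1152T.$$

We stop if this budget is exceeded. With probability at least $3/4$, every call to Prox-SVRG succeeds and the output $x_J$ finishes warmup. Each iteration costs $O(\log(NRTJ))$ epochs, which gives the stated bounds.

In (a), every call to Prox-SVRG has the same length and uses only full passes and uniform indices. Making the same queries in Case 1, and ignoring their answers, makes the method oblivious. ∎

### C.2 Proof of Proposition 1

Make a full pass at $z$, starting from $z=0$. If every $f_i(z)\le1$, return $z$. Otherwise let $a$ be the normalized gradient of a sample with $f_i(z)>1$, and move to $z-a$. Lemma 1(ii) gives $\langle a,z-w^\star\rangle\ge\psi(1)\ge1$. So each move lowers $\|z-w^\star\|^2$ by at least $1$. ∎

### C.3 Proof of Theorem 4

**Slacks.** Consider a cut made at $z$ by sample $i$ with threshold $\theta$. Its *slack* is the affine function $\sigma(x)=\langle a,z-x\rangle-\tau$. Since $h_i(z)>\theta$, Lemma 1(ii) gives

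$$h_i(x)\le\theta\quad\Longrightarrow\quad\sigma(x)\ge\theta-\tau-h_i(x).\tag{8}$$

If $i\in W$ when the cut is made, give the cut the *label* $l$, where $l$ is the round in which $i$ entered $W$. Such a cut is made in a round later than $l$. All other cuts are unlabelled.

By (8), every cut has $\sigma(w^\star)\ge0$, and every labelled cut has $\sigma(w^\star)\ge\Gamma$. In particular $w^\star\in\mathcal P$ and $\|z\|\le R$ at all times.

For $x\in\mathcal P$, the projection inequality gives $\|x\|^2\ge\|z\|^2+\|x-z\|^2$. Hence each cut raises $\|z\|^2$ by at least $\tau^2$, and there are at most $R^2/\tau^2$ cuts. With $s_j=\|y_{j+1}-y_j\|$, the same inequality gives

$$\|y_{j+1}\|^2\ge\|y_j\|^2+s_j^2.\tag{9}$$

**Number of rounds.** Suppose that $T$ rounds end without a return, and fix $j<T$. Some sample has $h_i(y_j)>\psi(H)=3\Gamma$. It belongs to $W$ in the next round, so $h_i(y_{j+1})\le T\tau+\Gamma\le2\Gamma$. As $h_i$ is $1$-Lipschitz, $s_j\ge\Gamma$.

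We claim that

$$\sigma(y_j)\ge\begin{cases}\Gamma&\text{for cuts with label greater than }j,\\ -s_j&\text{for cuts with label }j,\\ 0&\text{for all other cuts.}\end{cases}\tag{10}$$

A cut made in a round $k\le j$ is satisfied by $y_j$, and it falls under the third case. For a cut made by sample $i$ in a round $k>j$, there are four possibilities.

* It is unlabelled. Then $\theta=k\tau$ and $h_i(y_j)\le j\tau$, so (8) gives $\sigma(y_j)\ge0$.
* Its label exceeds $j$. Then $\theta=k\tau+\Gamma$ and $h_i(y_j)\le j\tau$, so $\sigma(y_j)\ge\Gamma$.
* Its label is less than $j$. Then $\theta=k\tau+\Gamma$ and $h_i(y_j)\le j\tau+\Gamma$, so $\sigma(y_j)\ge0$.
* Its label is $j$. The cases already treated, applied at $j+1$, give $\sigma(y_{j+1})\ge0$. Hence $\sigma(y_j)\ge-s_j$.

This proves (10).

The point $y_T$ minimizes $\frac12\|x\|^2$ subject to all the cuts. So there are multipliers $\lambda_c\ge0$ with $y_T=\sum_c\lambda_c\nabla\sigma_c$ and $\lambda_c\sigma_c(y_T)=0$. For every $x$, it follows that

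$$\sum_c\lambda_c\sigma_c(x)=\langle y_T,x-y_T\rangle\le\tfrac12\big(\|x\|^2-\|y_T\|^2\big).\tag{11}$$

Let $\mu_l$ be the sum of the multipliers of the cuts with label $l$, and define

$$M_j=\sum_{l=j}^{T-1}\big(2\Gamma\mu_l+s_l^2\big).$$

Taking $x=w^\star$ in (11) and using (9) gives $M_1\le R^2$. Taking $x=y_j$ and using (9) and (10) gives

$$\Gamma\sum_{l>j}\mu_l-s_j\mu_j\le-\frac12\sum_{l\ge j}s_l^2.$$

Thus $2s_j\mu_j\ge M_{j+1}$ for $j\le T-2$. By the AM–GM inequality,

$$M_j-M_{j+1}\ge\frac{\Gamma M_{j+1}}{s_j}+s_j^2\ge3\Big(\frac{\Gamma M_{j+1}}2\Big)^{2/3}\ge\frac32(\Gamma M_{j+1})^{2/3}.$$

Put $u_j=(M_j/\Gamma^2)^{1/3}$. Since $s_{T-1}\ge\Gamma$, every $u_j$ is at least $1$. Therefore

$$u_j^3\ge u_{j+1}^3+\tfrac32u_{j+1}^2\ge\big(u_{j+1}+\tfrac13\big)^3.$$

It follows that $u_1\ge1+(T-2)/3>(R/\Gamma)^{2/3}$. This contradicts $M_1\le R^2$, so the method returns within $T$ rounds.

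**Cost and correctness.** Each execution of Step 1 is followed by a cut or a full pass, so there are at most $n$ executions. Suppose that in one of them more than $\sqrt N$ samples outside $W$ exceed their threshold. The random draw misses all of these with probability at most $(1-N^{-1/2})^m\le1/(4n)$. So with probability at least $3/4$, each pass adds at most $\sqrt N$ samples, and $|W|\le T\sqrt N$ throughout.

We have $T=O(R^{2/3})$ and $n=O(R^{10/3})$. For $N\ge CR^7$, this gives $n\ln(4n)\le\sqrt N$ and $2T\le N^{1/4}$. On the event above, the number of queries is at most

$$nm+nT\sqrt N+TN\le4TN.$$

We stop if this budget is exceeded.

At the returned point, samples outside $W$ have $h_i\le T\tau\le\psi(1/2)$, and all samples have $f_i\le H$. Thus $f\le\frac12+T\sqrt N\,H/N\le1$. Finally, (1) gives $\Gamma\asymp\psi(N)$ for $\rho\ge1$, so $T=O(1+(R/\psi(N))^{2/3})$. ∎

### C.4 Proof of Theorem 5

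For $\alpha>0$ and $0\le k<T$, let

$$U_k=\{x\in\mathbb R^T:|x_j|<\alpha\text{ for all }j>k\}.$$

Consider functions $F_1,\dots,F_N$ on $\mathbb R^T$ that depend on *owners* $I_1,\dots,I_T\in\{1,\dots,N\}$. They form a *chain* if there are functions $F_{i,k}$ of $x_1,\dots,x_k$, determined by $I_1,\dots,I_k$, such that on $U_k$

$$F_i=\begin{cases}F_{i,k+1},&i=I_{k+1},\\ F_{i,k},&i\ne I_{k+1}.\end{cases}$$

The smoothing of Appendix B.2 preserves this property, with $\alpha/2$ in place of $\alpha$. The next lemma is a version of the progress argument of Carmon et al. (2021).

**Lemma 2.** Fix a method with $Q\le NT/16$ queries. Let the owners of a chain be independent and uniform. If the method is oblivious, they may instead all equal one uniform index. Set $f_i(w)=F_i(w_{c_1},\dots,w_{c_T})$, where $c_1,\dots,c_T$ are distinct uniformly random coordinates of $\mathbb R^d$. For large $d$, the output satisfies $|w_{c_T}|<\alpha$ with probability at least $2/3$.

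*Proof.* Define a reference run with a counter $k$, initially $0$. On a query to sample $i$, first increase $k$ by one if $k<T$ and $i=I_{k+1}$. Then answer using $F_{i,k}$.

Suppose the owners are independent. While the counter equals $k$, the answers do not depend on $I_{k+1}$. So this stage ends within $N/8$ queries with probability at most $1/8$. To complete $T$ stages in $NT/16$ queries, at least $T/2$ stages must be that short. By Markov's inequality this has probability at most $1/4$.

Suppose instead that the owners are equal and the method is oblivious. The expected number of queries to the owner is at most $T/16$, so the counter reaches $T$ with probability at most $1/16$.

Next, treat the output as one more query, and let $B$ bound the norms of all queries. Condition on the method's randomness, the owners, and $c_1,\dots,c_k$. This determines every query issued while the counter is $k$. Each has at most $B^2/\alpha^2$ coordinates of magnitude $\alpha$ or more. So its restriction to $c_1,\dots,c_T$ lies outside $U_k$ with probability at most $TB^2/(\alpha^2(d-T))$. For large $d$, the union of these events over all queries and all $k<T$ has probability at most $1/12$.

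Outside the two bad events, the true run equals the reference run, and its output lies in some $U_k$ with $k<T$. ∎

It remains to build chains that satisfy (3) and have $\sum_iF_i>N$ whenever $|x_T|<\alpha$. By averaging, the method then fails with probability at least $2/3$ on some fixed instance.

**Case (a).** Let $a=R/\sqrt T$ and $\alpha=a/(6T)$. With the convention $x_0=a$, define the links

$$e_j(x)=x_{j-1}-x_j-2\alpha,\qquad j=1,\dots,T.$$

All links are negative at $x^\star=(a,\dots,a)$, which has norm $R$. On $U_k$, the links with $j\ge k+2$ are negative. The linear part of the map $e$ has norm at most $2$. If $|x_T|<\alpha$, then

$$\sum_je_j(x)\ge a-(2T+1)\alpha\ge a/2.\tag{12}$$

Take independent owners, $H=N/T$, and

$$F_i(x)=\sum_{j:\,I_j=i}\phi_H(e_j(x)).$$

This is a chain, with $F_{i,k}$ the part of the sum over $j\le k$. By (2), the Hessian of $F_i$ has norm at most $4\cdot\frac18\ell(F_i)$, which is (3). If $|x_T|<\alpha$, then Jensen's inequality, (12) and (2) give

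$$\sum_iF_i(x)\ge T\phi_H\Big(\frac R{2T^{3/2}}\Big)\ge T\phi_H(6\psi(H))>N.$$

**Case (b).** Keep the same links and take a single owner $I$. Let the other samples vanish, and set

$$F_I(x)=\phi_N\big(\|e(x)_+\|\big),$$

where the positive part is coordinatewise. This convex function depends only on $x_1,\dots,x_{k+1}$ on $U_k$. So it gives a chain, with $F_{I,k}=F_I(x_1,\dots,x_k,0,\dots,0)$ for $k\ge1$ and all other $F_{i,k}$ equal to zero.

Put $t=\|e_+\|$. Almost everywhere, the nonzero eigenvalues of the Hessian with respect to $e$ are among $\phi_N''(t)$ and $\phi_N'(t)/t$. The latter is the average of $\phi_N''$ over $[0,t]$, so both are at most $\frac18\ell(\phi_N(t))$. This proves (3). If $|x_T|<\alpha$, then (12) gives

$$t\ge\frac a{2\sqrt T}=\frac R{2T}\ge6\psi(N),$$

and hence $F_I>N$.

In (a) and (b), only the first link is positive at the origin. By (2), $\sum_iF_i(0)\le\ell(N)a^2/16$. For $\rho\le1$ this gives $f(0)\le R^2/8$ before smoothing, and $f(0)\le R^2$ after it.

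**Case (c).** When $\rho>1$, a large multiple of a nearly nonsmooth function obeys the Hessian bound wherever its value is high. We use this to place the chain of Nemirovski and Yudin (1983) above a smooth base.

Let $\beta=12\psi(\infty)\ge12$ and $\alpha=\beta/(6T)$. Write $G=G_H$, where $H$ will be chosen large. Since $t_H<\beta/2$, we have $\phi_H(\beta)\ge G$. Define

$$M(x)=\max_j(4\beta-x_j),\qquad u(x)=\sum_j\phi_H(4\beta-x_j).$$

Let $q$ be the convolution of $\max_j(4\beta-x_j-5j\alpha)$ with a smooth probability density supported in the ball of radius $\alpha$. Then $q$ is convex and $1$-Lipschitz, it has bounded Hessian, and $M-\beta\le q\le M$. Within distance $\alpha$ of $U_k$, the term $j=k+1$ exceeds every later term. So on $U_k$, the function $q$ depends only on $x_1,\dots,x_{k+1}$.

Let $\chi$ be the $C^2$ function with $\chi''(t)=(1-|t|)_+$ and $\chi(t)=t_+$ for $|t|\ge1$. Give a single owner $I$ the loss

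$$F_I=u+G\,\chi\Big(\frac{v-u}G\Big),\qquad v=14TG\,(q-2\beta),$$

and let the other samples vanish. The expression for $F_I$ is convex and non-decreasing in $(u,v)$, so $F_I$ is convex. Also $F_I\ge u\ge0$.

Where $M<\beta$, we have $v\le-G$, so $F_I=u$ and (3) holds. In particular, $F_I$ vanishes near $(5\beta,\dots,5\beta)$, a point of norm $5\beta\sqrt T\le R$.

Where $M\ge\beta$, we have $F_I\ge u\ge G$, and

$$\|\nabla^2F_I\|\le\|\nabla^2u\|+\|\nabla^2v\|+\frac{\|\nabla v-\nabla u\|^2}G\le\frac18\ell(F_I)+C'G.$$

Here $C'$ depends on $T$ and $\rho$ but not on $H$. Since $\rho>1$, we can choose $H$ so large that $G>N$ and $C'G\le\frac38G^\rho$. Then (3) holds in this region too.

Finally, suppose $|x_T|<\alpha$, as is the case on every $U_k$. Then $M\ge3.5\beta$ and $u\le TGM$, so

$$v\ge14TG(M-3\beta)\ge2TGM\ge u+G.$$

Thus $F_I=v>N$ there. On $U_k$ it depends only on $x_1,\dots,x_{k+1}$, so it gives a chain as in (b). ∎

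### C.5 Proof of Corollary 1

Theorem 5(a) with $T=1$ gives $Q(N,R)>N/16$ whenever $12\psi(N)\le R$. By (1), this proves all three lower bounds.

For $\rho\le1$, let $\Phi=\psi^{-1}(R)$. Run SGD with batch size one and constant learning rate $\eta=1/\Lambda(\Phi)$. If $\|w_t-w^\star\|\le R$, then every $f_i(w_t)\le\Phi$ by Lemma 1(i). Lemma 1(iii) and convexity then give

$$\|w_{t+1}-w^\star\|^2\le\|w_t-w^\star\|^2-\eta f_{i_t}(w_t).$$

By induction this holds at every step. After $\lceil2R^2\Lambda(\Phi)\rceil$ steps, the average iterate has expected loss at most $1/2$. By Markov's inequality it finishes warmup with probability at least $1/2$. By (1), the number of steps is $O(R^{2/(1-\rho)})$ for $\rho<1$ and $e^{O(R)}$ for $\rho=1$. ∎
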